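# The $h$-Polynomial and Long-Horizon Regret in Bandit Portfolio Selection with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In online portfolio selection with bandit feedback, a learner holds a feasible set of $k$ out of $d$ assets in each round and sees only their returns. Ito et al. bounded the regret by roughly $\sqrt{T|\mathcal S|}$, where $\mathcal S$ is the family of feasible sets. We show how far $|\mathcal S|$ can be reduced when $\mathcal S$ consists of the bases of a matroid and $T\ge k^{18}|\mathcal S|^3$. Fix a price range that allows gains and has relative half-width $\rho$. Put $\theta=\rho^2/e^2$, and let $H$ be the $h$-polynomial of the matroid evaluated at $\theta$. Up to factors polynomial in $k$ and $\log(dT)$, the minimax expected regret against oblivious markets lies between $\sqrt{TH^{1-\theta}}$ and $\sqrt{TH^{\gamma(\rho)}}$. Here $\gamma(\rho)\le e^2$ always, and $\gamma(\rho)\to1$ as $\rho\to0$. The exponential growth rate of the regret is thus determined within an absolute factor for every such range, and with the sharp constant in the low-volatility limit. The result covers the cardinality constraint for all $k<d$, where $H$ changes form at $k=\theta d$. The upper bound is existential, and we make no claim about running time.

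## 1 Introduction

Online portfolio selection [8] asks a learner to compete with the best constantly rebalanced portfolio in hindsight. Ito et al. [10] introduced a version in which only certain combinations of assets may be held, and only the assets held are observed. We study how the regret in this version depends on the family of combinations.

There are $d$ assets and a family $\mathcal S$ of at least two $k$-subsets of $[d]$. Let $\Delta^S$ be the set of vectors $\mathbf x\ge0$ supported in $S$ with $\sum_i x_i\le1$; the remainder is held as cash. In round $t$, the learner chooses $S_t\in\mathcal S$ and $\mathbf x_t\in\Delta^{S_t}$, and then observes $r_{ti}$ for $i\in S_t$. The regret is

$$R_T=\max_{S\in\mathcal S,\ \mathbf x\in\Delta^S}\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf x)-\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf x_t).$$

Returns lie in $[C_1,C_2]$, where $-1<C_1<C_2$ and $C_2>0$. (If $C_2\le0$, holding cash has no regret.) The minimax regret $\mathcal R_T$ is the infimum, over randomized algorithms, of the supremum of $\mathbf E[R_T]$ over return sequences fixed in advance. We put

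$$\rho=\frac{C_2-C_1}{2+C_1+C_2}\in(0,1),\qquad\theta=\frac{\rho^2}{e^2},$$

and call $\rho$ the *volatility*.

The algorithm of [10] achieves regret $O(\sqrt{Tk|\mathcal S|\log T})$. For the cardinality constraint $\mathcal S_k=\{S:|S|=k\}$, the same paper proves a lower bound of $\Omega(\sqrt{T(d/(Ck^3))^k})$ for large $T$. These bounds nearly agree for constant $k$. However, the lower bound shows no exponential growth once $k\ge d^{1/3}$, and it does not address other families.

Call a subset of a member of $\mathcal S$ a *face*, and define

$$h(\lambda)=\sum_{I\text{ a face}}\lambda^{|I|}(1-\lambda)^{k-|I|},\qquad H=h(\theta).$$

This is the $h$-polynomial of the complex generated by $\mathcal S$. It satisfies $h(\lambda)\le h(1)=|\mathcal S|$ on $[0,1]$. For a matroid with Tutte polynomial $\mathsf T$, it equals $\lambda^k\mathsf T(1/\lambda,1)$ [5].

Our main result (Theorem 8) is that, for every matroid and every $T\ge k^{18}|\mathcal S|^3$,

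$$\Omega\Big(k^{-6}\sqrt{TH^{1-\theta}}\Big)\le\mathcal R_T\le O\Big(k^{3/2}\sqrt{TH^{\gamma(\rho)}\log(dT)}\Big).$$

The exponent $\gamma(\rho)$ depends on $\rho$ alone. It is always at most $e^2$, it is at most $5/4$ for $\rho\le1/100$, and it tends to $1$ as $\rho\to0$. Table 1 gives examples. The theorem also covers the choice of $k$ assets under a budget on their total fee.

Table 1: The quantity $H$ that replaces $\lvert\mathcal S\rvert$, up to a factor $O(k)$.

| Constraint | $\lvert\mathcal S\rvert$ | $H$ |
|---|---|---|
| $\mathcal S_k$ with $k<\theta d$ | $\binom dk$ | $\binom dk\theta^k$ |
| $\mathcal S_k$ with $k\ge\theta d$ | $\binom dk$ | $(1-\theta)^{-(d-k)}$ |
| One asset from each of $k$ sectors of size $n$ | $n^k$ | $(1+(n-1)\theta)^k$ |
| Bases of a matroid | $\mathsf T(1,1)$ | $\theta^k\mathsf T(1/\theta,1)$ |

Two consequences concern the cardinality constraint with a fixed price range. First, the long-horizon coefficient of $\sqrt T$ is exponential in $d$ for every fixed ratio $k/d\in(0,1)$, even when the learner sees 99% of the market. Second, the coefficient is polynomial in $d$ when $d-k=O(\log d)$, although $|\mathcal S|$ may then be superpolynomial.

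The lower bound uses a market that makes it costly to hold more than $m$ assets from a chosen set $W$. The other assets offer small gains at tiny weights, so they occupy positions without diluting the portfolio. We then hide a parity on $m$ assets of $W$. The upper bound compares the gain from a change in the market distribution with the information that this change reveals. Cauchy–Schwarz gives the right answer up to a factor in the exponent. Removing that factor as $\rho\to0$ requires a Khintchine-type inequality on the Boolean cube.

We do not determine the exact exponent at a fixed positive $\rho$, or the regret at shorter horizons.

## 2 Related work

The closest work is [10], from which we take the model and the idea of a hidden parity. The parity there involves all $k$ assets held. Ours may have any size $m\le k$, and this freedom produces the $h$-polynomial. Our change-of-measure argument follows Auer et al. [3]. The tradeoff between informative and profitable actions is familiar from feedback graphs [1].

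For linear rewards, combinatorial semi-bandits have regret polynomial in $d$ for every family [2]. Chen, Han and Wang [7] study a nonlinear link with scalar feedback and no portfolio weights. For non-polynomial links they obtain regret $\Theta(\sqrt{d^kT})$, with constants depending on $k$, and leave that dependence open. The dependence on $k$ is our main concern. Estimation from partly erased vectors is also studied in population recovery [14], where erasures are independent. Here the law of the observed set is arbitrary.

We use the information ratio of Russo and Van Roy [15], minimax duality as in [6, 12], and Maurey's sampling method [13]. We also need an $L^2$–$L^1$ comparison for polynomials on the cube (Lemma 5). Eskenazis and Ivanisvili [9] improved the classical base $e$ in this comparison using theorems of Beckner [4] and Weissler [16], and Ivanisvili and Xie [11] improved it further. We claim no novelty for Lemma 5. We include a proof, using the tools of [9], so that the constant we need can be checked.

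## 3 Upper bounds

### 3.1 Notation and preliminaries

Implicit constants depend only on $C_1$ and $C_2$. Let $y_-=\min\{1,1+C_1\}$ and $y_+=1+C_2$, so that $1+\mathbf r^\top\mathbf x\in[y_-,y_+]$. With $\mu=1+(C_1+C_2)/2$, we write

$$1+r_i=\mu(1+\rho z_i),\qquad z_i\in[-1,1].$$

For a vector $u$, put $u_I=\prod_{i\in I}u_i$. A *trace* on $W\subseteq[d]$ is a set $S\cap W$ with $S\in\mathcal S$. Define

$$g_W(\lambda)=\sum_{I\text{ a trace on }W}\lambda^{|I|},$$

where each distinct trace is counted once.

We call $\mathcal S$ *anchored* at $B\in\mathcal S$ if every face disjoint from $B$ is a trace on $[d]\setminus B$. The bases of a matroid are anchored at every basis, by the augmentation axiom. The family of $k$-sets whose total fee is within a budget is anchored at the $k$ cheapest assets.

**Lemma 1.** *Let $\mathcal S$ be anchored at $B$, and let $g=g_{[d]\setminus B}$. For $0<\lambda<1$ and $\kappa\ge1$,*

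$$g(\lambda)\le h(\lambda)\le g\Big(\frac{\lambda}{1-\lambda}\Big),\qquad g(\kappa\lambda)\le g(\lambda)^\kappa.$$

See Appendix A for the proof.

### 3.2 Regret upper bound for arbitrary families

**Theorem 2.** *Let $\lambda$ be one of the following:*

*(i) $\lambda=\rho^2/2$;*

*(ii) $\lambda=1.2\,\theta/(1-2\rho)^2$, provided that $\rho\le1/4$;*

*(iii) $\lambda=e^{8/L}\theta$, provided that $L=\lfloor\sqrt{\log_2(1/\rho)}\rfloor\ge4$.*

*Then, for every family of $k$-sets and every $T\ge1$,*

$$\mathcal R_T=O\Big(k^{3/2}\sqrt{T\,h(\lambda)\log(dT)}\Big).$$

Appendix B reduces this theorem to an inequality about one set $S\in\mathcal S$. Let $J$ be a random subset of $S$ such that $P_I:=\Pr[I\subseteq J]>0$ for all $I\subseteq S$. It represents the part of $S$ that the learner observes.

Let $\nu$ be a finitely supported signed measure on vectors indexed by $S$. Write $\nu_J$ for its marginal on $J$, and $\|\nu\|$ for the sum of its absolute masses. Define

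$$D=\mathbf E\|\nu_J\|^2,\qquad V(\lambda)=\sum_{I\subseteq S}\frac{\lambda^{|I|}(1-\lambda)^{k-|I|}}{P_I}.$$

Taking marginals cannot increase the norm, so

$$P_I\|\nu_I\|^2\le D. \tag{1}$$

Also, $V(\lambda)$ is the mean of the increasing set function $1/P_I$ when each element belongs to $I$ independently with probability $\lambda$. Hence

$$\sum_{I\subseteq S}\frac1{P_I}\prod_{i\in I}\lambda_i\prod_{i\in S\setminus I}(1-\lambda_i)\le V(\lambda)\qquad\text{whenever }0\le\lambda_i\le\lambda. \tag{2}$$

**Proposition 3.** *Let $\lambda$ be as in Theorem 2, and let $\nu$ have total mass zero on $[C_1,C_2]^S$. For every $\mathbf x\in\Delta^S$,*

$$\Big|\int\log(1+\mathbf r^\top\mathbf x)\,d\nu\Big|=O\Big(k\sqrt{D\,V(\lambda)}\Big).$$

Case (iii) rests on the next lemma. For $\nu$ on $\{-1,1\}^S$, write $\hat\nu(I)=\int z_I\,d\nu$.

**Lemma 4.** *Let $L\ge2$ and $n\ge1$ be integers, and let $0<\lambda\le4^{-L^2}$. Let $\nu$ be a signed measure on $\{-1,1\}^S$. If $u\ge0$ and $\sum_{i\in S}u_i=n$, then*

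$$\sum_{I\subseteq S,\ |I|=n}u_I|\hat\nu(I)|\le2e^{3n/L}\lambda^{-n/2}\sqrt{D\,V(\lambda)}.$$

The idea is that many moments of order $n$ can be large at once only if lower-order moments are large too, and those are cheaper to observe. We quantify this with the following comparison, in which norms refer to the uniform probability measure.

**Lemma 5.** *Every real polynomial $f$ of degree at most $\ell$ on a Boolean cube satisfies $\|f\|_2^2\le6^\ell\|f\|_1^2$.*

The classical constant $e^2$ in place of $6$ would not suffice for our argument. These three statements are proved in Appendices C–E.

## 4 Lower bounds

### 4.1 Regret lower bound for arbitrary families

Fix $W\subseteq[d]$ and $m\ge1$ such that some trace on $W$ has size $m$. Let

$$\sigma=\rho/2,\qquad\eta=c_0k^{-4},\qquad p=c_1k^{-9},$$

where $c_0,c_1\in(0,1)$, and a further constant $q\in(0,1)$, are chosen in Appendix F. The *null market* draws rounds independently. Each round uses fresh independent uniform signs $\xi_i$ and has one of three types.

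- **Boom**, with probability $1-q$: every $z_i$ equals $1$.
- **Pricing**, with probability $q(1-p)$: $\rho z_i=\sigma m\eta\xi_i$ for $i\in W$, and $\rho z_i=\sigma\xi_i+\sigma^2\eta$ for $i\notin W$.
- **Parity**, with probability $qp$: $z_i=\xi_i$ for $i\in W$, and $z_i=0$ for $i\notin W$.

Boom rounds make cash useless. In pricing rounds, an asset outside $W$ is best held with weight about $\eta$, and then contributes about $\sigma^2\eta^2/2$. Holding $j$ assets of $W$ costs about $\sigma^2m^2\eta^2/(2j)$ in variance. The total is maximized at $j=m$.

Let $F_0(\mathbf x)$ be the expected log return in this market, and let $v$ be its maximum over feasible portfolios. Call $\mathbf x$ *full* if $\sum_ix_i=1$.

**Lemma 6.** *The constants can be chosen so that the following hold for every $S\in\mathcal S$, with some $\delta=\Omega(k^{-9})$.*

*(a) If $|S\cap W|\ne m$, then $F_0\le v-\delta$ on $\Delta^S$.*

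*(b) If $|S\cap W|=m$, then $F_0(\mathbf x^S)=v$ for a full portfolio $\mathbf x^S\in\Delta^S$ that is uniform on $S\cap W$ and has total weight at most $1/(2k)$ outside $W$.*

Thus all traces of size $m$ are tied. We break the tie by biasing the parity of one trace. The learner can observe the bias only by holding that entire trace, and testing several traces in one round costs at least $\delta$.

**Theorem 7.** *For every family of at least two $k$-sets, every $W\subseteq[d]$ and every $T\ge k^{18}|\mathcal S|^3$,*

$$\mathcal R_T=\Omega\Big(k^{-6}\sqrt{T\,g_W(\theta)}\Big).$$

Lemma 6 and Theorem 7 are proved in Appendices F and G.

### 4.2 Matching the bounds for matroids

Let $\gamma(\rho)$ be the minimum of $\lambda/(\theta(1-\lambda))$ over the values of $\lambda$ allowed in Theorem 2. Case (i) gives $\gamma(\rho)\le e^2$. Case (ii) gives $\gamma(\rho)\le5/4$ for $\rho\le1/100$. Case (iii) gives $\gamma(\rho)=1+O(1/\sqrt{\log(1/\rho)})$ as $\rho\to0$, with an absolute implicit constant.

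**Theorem 8.** *Let $\mathcal S$ be an anchored family of at least two $k$-sets, for example the bases of a matroid. For $T\ge k^{18}|\mathcal S|^3$,*

$$\Omega\Big(k^{-6}\sqrt{TH^{1-\theta}}\Big)\le\mathcal R_T\le O\Big(k^{3/2}\sqrt{TH^{\gamma(\rho)}\log(dT)}\Big).$$

*The upper bound holds for all $T\ge1$.*

*Proof.* Lemma 1 gives $H\le g(\theta)^{1/(1-\theta)}$, so Theorem 7 yields the lower bound. Each $\lambda$ in Theorem 2 is at least $\theta$. Lemma 1 therefore also gives

$$h(\lambda)\le g(\theta)^{\lambda/(\theta(1-\lambda))}\le H^{\lambda/(\theta(1-\lambda))},$$

and Theorem 2 yields the upper bound. ∎

**Corollary 9.** *For $\mathcal S=\mathcal S_k$ with $1\le k<d$, Theorem 8 holds with*

$$\binom dk\theta^k\le H\le(k+1)\binom dk\theta^k\qquad\text{if }k<\theta d,$$

$$\tfrac12(1-\theta)^{k-d}\le H\le(1-\theta)^{k-d}\qquad\text{if }k\ge\theta d.$$

*For a fixed price range and $k=k(d)$, the bound $\mathcal R_T\le\mathrm{poly}(d)\sqrt{T\log(dT)}$ holds for all $T$ if and only if $\min\{k,(d-k)/\log d\}$ is bounded.*

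*Proof.* We have

$$H=\sum_{m\le k}\binom dm\theta^m(1-\theta)^{k-m}=(1-\theta)^{k-d}\Pr[\mathrm{Bin}(d,\theta)\le k].$$

If $k<\theta d$, the last summand is the largest. Otherwise $k\ge\lceil\theta d\rceil$ is at least a median of the binomial distribution.

For the second claim, Theorem 8 and Lemma 1 reduce the question to whether $g(\theta)=\sum_{m\le k}\binom{d-k}m\theta^m$ is polynomially bounded. This sum is at most $\min\{(d+1)^k,2^{d-k}\}$. It equals $(1+\theta)^{d-k}$ if $k\ge d/2$. If $k<d/2$, it is at least $\binom{\lceil d/2\rceil}m\theta^m$ for every $m\le k$. These estimates give both directions. ∎

# Appendix

## A Proof of Lemma 1

Let $W=[d]\setminus B$. By anchoring, the traces on $W$ are exactly the faces contained in $W$.

For each trace $I$, choose $S_I\in\mathcal S$ with $S_I\cap W=I$. The faces between $I$ and $S_I$ contribute exactly $\lambda^{|I|}$ to $h(\lambda)$. These collections are disjoint for different $I$, so $g(\lambda)\le h(\lambda)$.

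Every face has the form $I\cup A$, where $I$ is a trace and $A\subseteq B$. It contributes

$$\Big(\frac\lambda{1-\lambda}\Big)^{|I|}\lambda^{|A|}(1-\lambda)^{k-|A|}.$$

Summing over all $A\subseteq B$ gives $h(\lambda)\le g(\lambda/(1-\lambda))$.

We prove the last inequality for the generating function $g$ of any downward-closed family, by induction on the ground set. It is trivial for an empty family or an empty ground set. Splitting on one element gives $g=g_0+\lambda g_1$. Both $g_0$ and $g_1$ come from downward-closed families, and $g_1\le g_0$. Evaluating the right-hand sides at $\lambda$, we obtain from induction and Bernoulli's inequality

$$g(\kappa\lambda)\le g_0^\kappa+\kappa\lambda g_1^\kappa\le g_0^\kappa(1+\kappa\lambda g_1/g_0)\le(g_0+\lambda g_1)^\kappa.\qquad∎$$

## B Proof of Theorem 2

Let the learner round observed returns to a finite grid in $[C_1,C_2]$ of mesh $1/T$. Restrict portfolio entries to multiples of $1/(kT)$. Each change affects the regret by $O(1)$. The resulting game is finite, and its set $\mathcal A$ of actions $a=(S,\mathbf x)$ satisfies $\log|\mathcal A|=O(k\log(dT))$.

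By von Neumann's minimax theorem, it suffices to bound the Bayesian regret for an arbitrary prior on return sequences. Let $a^*$ be the best action in hindsight. We use Thompson sampling, which draws its action from the posterior $\pi$ of $a^*$.

Condition on the history before round $t$. For $a=(S,\mathbf x)$ with $\pi(a)>0$, let $\nu^a$ be the law of $\mathbf r_t|_S$ given $a^*=a$, minus the law of $\mathbf r_t|_S$. The expected regret of this round is

$$\sum_{a=(S,\mathbf x)}\pi(a)\int\log(1+\mathbf r^\top\mathbf x)\,d\nu^a. \tag{3}$$

Apply Proposition 3 to each $a$ with $J=S\cap S_t$, and call the resulting quantities $D_a$ and $V_a$. Here $P_I=\Pr[I\subseteq S_t]$ is also the $\pi$-mass of the actions whose set contains $I$. Therefore

$$\sum_a\pi(a)V_a(\lambda)=\sum_{I:\,P_I>0}\lambda^{|I|}(1-\lambda)^{k-|I|}\le h(\lambda).$$

Let $\mathcal I_t$ be the mutual information, given this history, between $a^*$ and the action and observation of round $t$. It is the average, over $a\sim\pi$ and $S_t$, of the KL divergence between the law of $\mathbf r_t|_{S_t}$ given $a^*=a$ and its law without this conditioning. Pinsker's inequality gives $\sum_a\pi(a)D_a\le2\mathcal I_t$.

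By Cauchy–Schwarz, (3) is $O(k\sqrt{h(\lambda)\mathcal I_t})$. The chain rule gives $\sum_t\mathbf E\,\mathcal I_t\le\log|\mathcal A|$. Summing over $t$ and applying Cauchy–Schwarz once more proves the theorem. ∎

## C Proof of Proposition 3

We use the numerical inequality

$$e^y-1\ge1.54\,y^2\qquad(y\ge0). \tag{4}$$

To verify it, note that $\varphi(y)=(e^y-1)/y^2=1/y+1/2+y/6+\cdots$ is convex and is at least $5/3$ on $(0,1]$. Since $\varphi(1.6)>1.544$ and $0<\varphi'(1.6)<0.005$, its tangent at $1.6$ exceeds $1.54$ on $[1,\infty)$.

**Reduction to products.** Write $V=V(\lambda)$, and put $\Phi(s)=\int e^{-s(1+\mathbf r^\top\mathbf x)}d\nu$. Since $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ and $\nu$ has mass zero, it suffices to bound $\int_0^\infty|\Phi(s)|\,ds/s$. We have

$$|\Phi(s)|\le\|\nu\|\min\{y_+s,\ e^{-y_-s}\},\qquad\|\nu\|^2\le D/P_S\le\lambda^{-k}DV.$$

Consequently, the ranges $s<\lambda^{k/2}$ and $s>1+k\log(1/\lambda)/y_-$ contribute $O(\sqrt{DV})$. The remaining range has $ds/s$-measure $O(k)$. It is therefore enough to prove $|\Phi(s)|=O(\sqrt{DV})$ for each $s$.

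Let $u_i=s\mu x_i$. Apart from a constant factor in $(0,1]$ due to cash, the integrand of $\Phi(s)$ is

$$\prod_{i\in S}e^{-u_i(1+\rho z_i)}=\prod_{i\in S}(\alpha_i+\beta_i\phi_i(z_i)),$$

where $\alpha_i=e^{-u_i}\cosh(\rho u_i)$, $\beta_i=e^{-u_i}\sinh(\rho u_i)$ and $|\phi_i|\le1$.

Replace each $z_i$ independently by a random sign of mean $\phi_i(z_i)$. This maps $\nu$ to a signed measure of mass zero on $\{-1,1\}^S$, and increases the norm of no marginal. Calling the new measure $\nu$ again, we obtain

$$|\Phi(s)|\le\sum_{\emptyset\ne I\subseteq S}\beta_I\,\alpha_{S\setminus I}\,|\hat\nu(I)|. \tag{5}$$

We will also use the bounds

$$\alpha_i\le e^{-(1-\rho)u_i},\qquad\beta_i\le\rho u_ie^{-(1-\rho)u_i}. \tag{6}$$

**Cases (i) and (ii).** Suppose that there are $v_i\in[0,1]$ and $\lambda_i\in[0,\lambda]$ with

$$\beta_i^2\le v_i\lambda_i,\qquad\alpha_i^2\le(1-v_i)(1-\lambda_i). \tag{7}$$

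By (1), $|\hat\nu(I)|\le\sqrt{D/P_I}$. The numbers $\prod_{i\in I}v_i\prod_{i\notin I}(1-v_i)$ sum to one. Cauchy–Schwarz and (2) then bound (5) by $\sqrt{DV}$.

In case (i), take $v_i=\beta_i/\rho$ and $\lambda_i=\rho^2v_i$. Then $v_i\le e^{-u_i}\sinh u_i\le1/2$ and $\alpha_i\le e^{-u_i}\cosh u_i\le1-v_i$. This gives (7).

In case (ii), take

$$y_i=2(1-2\rho)u_i,\qquad v_i=1-e^{-y_i},\qquad\lambda_i=\frac{\rho^2u_i^2}{e^{y_i}-1},$$

with $\lambda_i=0$ if $u_i=0$. By (4), $\lambda_i\le\rho^2/(6.16(1-2\rho)^2)\le\lambda<1/2$. Also $\lambda_i\le\rho^2u_i^2/y_i\le\rho u_i$, so $1-\lambda_i\ge e^{-2\lambda_i}\ge e^{-2\rho u_i}$. Now (6) gives (7).

**Case (iii).** Here $\rho\le2^{-L^2}$ and $\lambda\le\rho^2\le4^{-L^2}$. Let $U=\sum_iu_i$, which we may assume is positive. Apply (6), and then Lemma 4 with the vector $nu/U$. The terms of (5) with $|I|=n$ sum to at most

$$e^{-(1-\rho)U}\Big(\frac{\rho U}n\Big)^n\cdot2e^{3n/L}\lambda^{-n/2}\sqrt{DV}\le2\Big(\frac{e^{-1/L}}{1-\rho}\Big)^n\sqrt{DV}.$$

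The inequality follows by maximizing over $U$ and substituting $\sqrt\lambda=e^{4/L}\rho/e$. The last base is at most $e^{-1/(2L)}$, so the sum over $n\ge1$ is at most $4L\sqrt{DV}$. ∎

## D Proof of Lemma 4

**Step 1: reducing the support.** Draw $Ln$ independent indices from the distribution $u/n$. Let $u_i'$ be the number of occurrences of $i$, divided by $L$. Then $\sum_iu_i'=n$, and for $|I|=n$,

$$\mathbf E\,u'_I=\frac{Ln(Ln-1)\cdots(Ln-n+1)}{(Ln)^n}\,u_I\ge(1-1/L)^nu_I.$$

At the cost of a factor $(1-1/L)^{-n}$, we may therefore assume that $u$ is supported on a set $K$ with $|K|\le Ln$. Applying (2) with $\lambda_i=\lambda$ on $K$ and $\lambda_i=0$ elsewhere gives

$$\sum_{I\subseteq K}\frac{\lambda^{|I|}}{P_I}\le V':=(1-\lambda)^{-Ln}V(\lambda). \tag{8}$$

**Step 2: separating the low moments.** Let $n'=n-\lfloor n/L\rfloor$. By (1) and (8),

$$Y^2:=\sum_{I\subseteq K,\ |I|<n'}\hat\nu(I)^2\le\lambda^{-(n-n/L)}DV'. \tag{9}$$

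For $Q\subseteq K$ with $|Q|\ge n$, define

$$f(z)=2^{|Q|}z_Q\,\nu_Q(z)=\sum_{A\subseteq Q}\hat\nu(Q\setminus A)\,z_A.$$

Then $\|f\|_1=\|\nu_Q\|$. Let $f_0$ be the part of $f$ of degree at most $|Q|-n'$. Parseval's identity gives $\|f-f_0\|_1\le\|f-f_0\|_2\le Y$. Applying Lemma 5 to $f_0$, we obtain

$$6^{n-|Q|}\sum_{I\subseteq Q,\ |I|=n}\hat\nu(I)^2\le6^{n/L}(\|\nu_Q\|+Y)^2. \tag{10}$$

This is trivially true for $|Q|<n$ as well.

**Step 3: introducing the weights.** Fix $J$. Form $Q\subseteq J\cap K$ by including each $i$ independently with probability $q_i=u_i^2e^{2-2u_i}\le1$. In the expectation of the left side of (10), the coefficient of $\hat\nu(I)^2$ is

$$\prod_{i\in I}q_i\prod_{i\in(J\cap K)\setminus I}\Big(1-\frac56q_i\Big).$$

Since $5e^2/6<6.16$, inequality (4) with $y=2u_i$ gives $1-\frac56q_i\ge e^{-2u_i}$. The coefficient is therefore at least $u_I^2\exp(2n-2\sum_iu_i)=u_I^2$. As $\|\nu_Q\|\le\|\nu_J\|$, it follows that

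$$\sum_{I\subseteq J\cap K,\ |I|=n}u_I^2\,\hat\nu(I)^2\le6^{n/L}(\|\nu_J\|+Y)^2. \tag{11}$$

**Step 4: averaging over $J$.** Define $Z\ge0$ by $Z^2=\sum_{I\subseteq J\cap K,\,|I|=n}P_I^{-2}$. By (8), $\mathbf EZ^2\le\lambda^{-n}V'$. Bounding an $\ell_2$ norm by an $\ell_1$ norm also gives $\mathbf EZ\le\binom{|K|}n\le2^{Ln}$. Using Cauchy–Schwarz, (11) and (9), we find

$$\begin{aligned}\sum_{|I|=n}u_I|\hat\nu(I)|&=\mathbf E\sum_{I\subseteq J\cap K,\ |I|=n}\frac{u_I|\hat\nu(I)|}{P_I}\\&\le6^{n/(2L)}\,\mathbf E\big[Z(\|\nu_J\|+Y)\big]\\&\le6^{n/(2L)}\lambda^{-n/2}\sqrt{DV'}\,\Big(1+2^{Ln}\lambda^{n/(2L)}\Big).\end{aligned}$$

The last parenthesis is at most $2$, because $\lambda\le4^{-L^2}$. Restoring the factor from Step 1 and using

$$6^{1/(2L)}(1-\lambda)^{-L/2}(1-1/L)^{-1}\le e^{3/L}$$

completes the proof. ∎

## E Proof of Lemma 5

Let $T_\zeta$ multiply each multilinear monomial of degree $j$ by $\zeta^j$. In this appendix, $\mathrm i=\sqrt{-1}$ and $p=4-2\sqrt2$. We use two published results for complex-valued functions on a cube of any dimension.

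- Beckner [4]: for $1<r\le2$, $\|T_{\mathrm i\sqrt{r-1}}f\|_{r/(r-1)}\le\|f\|_r$.
- Weissler [16]: for $1<r\le3/2$, $\|T_\zeta f\|_r\le\|f\|_r$ whenever both numbers $\big|\zeta\pm\mathrm i\frac{2-r}{2\sqrt{r-1}}\big|$ are at most $\frac r{2\sqrt{r-1}}$.

For $r=p$, Weissler's region is the lens $\Omega=\{\zeta:|\zeta\pm\mathrm i|\le\sqrt2\}$. The function

$$\psi(\zeta)=\frac{\omega+1}{\omega-1},\qquad\omega=\Big(\frac{\zeta+1}{\zeta-1}\Big)^{2/3},$$

maps its exterior conformally onto the exterior of the unit disc and fixes $\infty$. At $\zeta=\mathrm i$ we have $\omega=e^{-\mathrm i\pi/3}$, so $|\psi(\mathrm i)|=\sqrt3$.

For any test function $\phi$, the map $\zeta\mapsto\mathbf E[\phi\,T_\zeta f]$ is a polynomial of degree at most $\ell$. Divide it by $\psi^\ell$ and apply the maximum principle outside $\Omega$. By duality,

$$\|T_{\mathrm i}f\|_p\le3^{\ell/2}\|f\|_p. \tag{12}$$

Normalize $\|f\|_2=1$, so that $\|T_{\mathrm i}f\|_2=1$ as well. Put $X=\log(1/\|f\|_1)$ and $\mathcal E(f)=\mathbf E[|f|^2\log|f|^2]$.

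Beckner's inequality is an equality at $r=2$. Expanding the logarithms of both sides to first order in $2-r$ gives

$$\mathcal E(f)+\mathcal E(T_{\mathrm i}f)\le2\sum_A|A|\,|\hat f(A)|^2\le2\ell, \tag{13}$$

where $\hat f(A)$ is the coefficient of $z_A$ in $f$. For $\|\phi\|_2=1$ and $1\le r<2$, Jensen's inequality under the density $|\phi|^2$ gives

$$\mathcal E(\phi)\ge\frac{2r}{2-r}\log\frac1{\|\phi\|_r}.$$

Taking $r=1$ yields $\mathcal E(f)\ge2X$.

Since $2/p-1=1/\sqrt2$, Hölder's inequality gives $\log(1/\|f\|_p)\ge X/\sqrt2$. Taking $r=p$ and using (12) yields $\mathcal E(T_{\mathrm i}f)\ge2X-\sqrt2\,\ell\log3$. Substituting both estimates in (13), we get

$$2X\le\Big(1+\frac{\log3}{\sqrt2}\Big)\ell\le1.78\,\ell\le\ell\log6.\qquad∎$$

## F Proof of Lemma 6

Take $q=\min\{1/2,\ y_-(y_+-1)/(2y_+)\}$. For a full portfolio $\mathbf x$ and $\tau\in[0,1]$, the derivative of $\log(1+\tau\mathbf r^\top\mathbf x)$ in $\tau$ is at least $(y_+-1)/y_+$ in a boom round. It is at least $-1/y_-$ in any round. Its expectation is thus nonnegative, so we need consider only full portfolios.

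For these, the log return is $\log\mu+\log(1+X)$, where $X=\rho\,\mathbf z^\top\mathbf x$. Boom rounds contribute a constant.

Let $\mathbf x\in\Delta^S$ be full, and put $j=|S\cap W|$ and $w=\sum_{i\notin W}x_i$. In a pricing round, $|X|\le3/4$ and

$$\mathbf EX=\sigma^2\eta w,\qquad\operatorname{Var}X=\sigma^2\Big(m^2\eta^2\sum_{i\in W}x_i^2+\sum_{i\notin W}x_i^2\Big).$$

Define $G(\mathbf x)=\sigma^{-2}\mathbf E\log(1+X)$ for such a round, and let $G^*=\eta^2(k-2m)/2$. Take $c_0\le1/16$, so that $8k\eta\le1/(2k)$.

If $w\ge8k\eta$, then the inequality $\log(1+X)\le X-X^2/4$ gives

$$G(\mathbf x)\le\eta w-\frac{w^2}{4k}\le-8k\eta^2\le G^*-7k\eta^2. \tag{14}$$

If $w<8k\eta$, then $j\ge1$ and $|X|\le17\sigma k\eta$. Taylor's theorem gives

$$G(\mathbf x)=\sum_{i\notin W}\Big(\eta x_i-\frac{x_i^2}2\Big)-\frac{m^2\eta^2}2\sum_{i\in W}x_i^2+O(k^3\eta^3), \tag{15}$$

with an absolute implicit constant. The first sum is at most $(k-j)\eta^2/2$, and $\sum_{i\in W}x_i^2\ge(1-w)^2/j$. Hence

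$$G(\mathbf x)\le G^*-\frac{\eta^2(j-m)^2}{2j}+O(k^3\eta^3). \tag{16}$$

When $j=m$, put weight $\eta$ on each asset of $S\setminus W$ and divide the rest equally over $S\cap W$. By (15), this reference portfolio has $G\ge G^*-O(k^3\eta^3)$.

Since $k^3\eta^3=c_0\eta^2/k$, a small $c_0$ makes both error terms at most $\eta^2/(8k)$. By (14) and (16), every full portfolio with $j\ne m$ or $w\ge8k\eta$ then has $G$ at least $\eta^2/(4k)$ below the reference portfolio.

In parity rounds, $|\log(1+X)|\le\log(1/(1-\rho))$. For small $c_1$, the gap therefore persists in $F_0$, with size $\delta=\Omega(\eta^2/k)=\Omega(k^{-9})$. This proves (a).

The null market is invariant under permutations that preserve $W$. All $S$ with $|S\cap W|=m$ therefore have the same optimal value, which by (a) is $v$. Since $F_0$ is concave, averaging a full maximizer over the permutations of $S\cap W$ gives a maximizer uniform on that set. The gap just proved forces its weight outside $W$ below $8k\eta\le1/(2k)$. This proves (b). ∎

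## G Proof of Theorem 7

Fix $m\ge1$, and suppose that the set $\mathcal T$ of traces of size $m$ has $N\ge2$ elements. Note that $N\le|\mathcal S|$. We first prove

$$\mathcal R_T=\Omega\big(k^{-5}\sqrt{TN\theta^m}\big). \tag{17}$$

Put $\epsilon=\frac18\sqrt{k^9N/T}\le1/8$. For $I\in\mathcal T$, *market $I$* agrees with the null market except in parity rounds. There, the signs on $W$ have density $1+(-1)^{m+1}\epsilon z_I$ with respect to the uniform distribution. Let $F_I$ be its expected log return. If $I\not\subseteq S$, the returns on $S$ have the same law as in the null market, so $F_I\le v$ on $\Delta^S$.

**The gain from holding $I$.** Choose $S\in\mathcal S$ with $S\cap W=I$. Take $\mathbf x^S$ from Lemma 6, and let $w\le1/(2k)$ be its weight outside $W$. With $\tau=\rho(1-w)/m$, we have $F_I(\mathbf x^S)=v+qp\epsilon\Gamma$, where

$$\Gamma=(-1)^{m+1}\mathbf E\Big[\xi_I\log\Big(1+\tau\sum_{i\in I}\xi_i\Big)\Big]=\sum_{n\ge1}(-1)^{m+n}\frac{\tau^n}n\,\mathbf E\Big[\xi_I\Big(\sum_{i\in I}\xi_i\Big)^n\Big].$$

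The last expectation is nonnegative. It vanishes unless $n\ge m$ and $n\equiv m\pmod2$, and it equals $m!$ for $n=m$. Using $(1-w)^m\ge1/2$ and $m!\ge\sqrt m\,(m/e)^m$, we get

$$\Gamma\ge\tau^m(m-1)!\ge\frac{\theta^{m/2}}{2\sqrt k}.$$

Fix an algorithm, and let $N_I$ count the rounds with $I\subseteq S_t$. Compare the algorithm with a feasible maximizer of $F_I$. Every round has nonnegative expected regret against this portfolio, so

$$\mathbf E_I[R_T]\ge qp\epsilon\,\frac{\theta^{m/2}}{2\sqrt k}\,\big(T-\mathbf E_IN_I\big). \tag{18}$$

**The cost of finding $I$.** Let $M$ count the rounds with $|S_t\cap W|>m$. If $\mathbf E_0M\ge T/(2N)$, then Lemma 6(a) gives null regret at least $\delta T/(2N)$. This is $\Omega(\sqrt{TN})$, because $T\ge k^{18}N^3$.

Suppose instead that $\mathbf E_0M<T/(2N)$. A round not counted by $M$ contains at most one member of $\mathcal T$. Thus

$$\frac1N\sum_{I\in\mathcal T}\mathbf E_0N_I\le\frac TN+\mathbf E_0M\le\frac{3T}{2N}\le\frac{3T}4.$$

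Reveal the round types to the learner as well. A round distinguishes market $I$ from the null market only if it is a parity round and $I\subseteq S_t$. Its KL divergence is then $-\frac12\log(1-\epsilon^2)\le\epsilon^2$. The chain rule and Pinsker's inequality give

$$\mathbf E_IN_I\le\mathbf E_0N_I+T\sqrt{p\epsilon^2\,\mathbf E_0N_I/2}.$$

Since $p\epsilon^2\le N/(64T)$, Jensen's inequality shows that the average of $\mathbf E_IN_I$ over $I$ is at most $7T/8$. By (18), some market $I$ has expected regret

$$\Omega\big(p\epsilon T\theta^{m/2}k^{-1/2}\big)=\Omega\big(k^{-5}\sqrt{TN\theta^m}\big).$$

In both cases the market is independent of the algorithm's randomization, so some fixed return sequence has at least this expected regret. This proves (17).

**Choosing $m$.** The size $m=0$ and the sizes with at most one trace contribute at most $\sum_{m\ge0}\theta^m\le2$ to $g_W(\theta)$. If $g_W(\theta)\ge4$, some $m\in[k]$ therefore has $N\ge2$ and $N\theta^m\ge g_W(\theta)/(2k)$. Then (17) proves the theorem.

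If $g_W(\theta)<4$, take distinct $S,S'\in\mathcal S$, and elements $i\in S\setminus S'$ and $i'\in S'\setminus S$. Applying (17) with the set $\{i,i'\}$ in place of $W$, and with $m=1$ and $N=2$, gives $\mathcal R_T=\Omega(k^{-5}\sqrt T)$, which suffices. ∎
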